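\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{times}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{mathtools}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\def\defeq{\coloneqq}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[4]

\title{\LARGE\bf On the relative optimality of scenario-tree MPC\\ and its convergence to terminal modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several stochastic Model Predictive Control (MPC) laws converge to the unconstrained linear quadratic (LQ) law if that law satisfies the constraints in steady state. If it does not, every controller pays an excess cost, which can be far smaller than the additive errors in performance bounds. We prove a relative bound for linear systems with i.i.d.\ zero mean disturbances of finite variance. The constraint set is convex and recursively feasible, and it must allow exponential tracking of its trajectories. With $N$ tapered stage weights and $S$ samples per node of a scenario tree, MPC pays at most $1+C(N^{-2}+S^{-1})$ times the least average excess cost of any controller that respects this set, provided $N,S\ge C$. The constant $C$ does not depend on the disturbance distribution, and both exponents are sharp for this scheme. The closed loop approaches the optimal stationary mode up to a relative mean square error of the same order. It converges exponentially to the LQ mode whenever some admissible controller attains the LQ average cost. We verify the tracking property for three standard classes of constraint sets.
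\end{abstract}

\section{Introduction}

Stochastic MPC uses a disturbance distribution, or samples from it, to optimize expected performance subject to constraints. For a linear system with a quadratic cost, the unconstrained problem is solved by the LQ law. The task left to MPC is therefore to satisfy the constraints while adding as little as possible to the LQ cost. We call this addition the \emph{excess cost}.

Most closed-loop analyses compare MPC with a terminal control law. Lyapunov arguments give upper bounds on the average cost~\cite{chatterjee}, and convergence to the terminal law is proved for particular formulations in~\cite{chisci,wang,lorenzen}. Mu\~{n}oz-Carpintero and Cannon~\cite{mc19,mc21} derive such convergence from input-to-state stability, assuming that arbitrarily small disturbances have positive probability. When the terminal law is the LQ law, their result says that the average excess cost is zero. This requires the LQ law to be admissible in steady state, as does the LQ optimality result of~\cite{schiessl26}.

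Less is known when the constraints keep becoming active. Schie{\ss}l et al.~\cite{schiessl24,schiessl25} obtain near-optimality and practical stability for general stochastic systems under turnpike or dissipativity assumptions. Errors that decay exponentially with the horizon are obtained in~\cite{shin} without inequality constraints, and in~\cite{lin22} under assumptions that ensure decaying sensitivity of the optimizer. The errors in all of these bounds are additive. The least excess cost, however, can be arbitrarily small, because it may be caused by rare events. An additive bound then leaves open whether MPC pays many times what is necessary, and whether the horizon and sample size must grow as those events become rarer. The multiplicative bounds of~\cite{grune} concern deterministic problems with a finite infinite horizon cost.

In this paper we show that neither needs to grow. We assume a convex, recursively feasible constraint set within which trajectories can be tracked exponentially, and we compare MPC with all causal controllers that respect this set. For any given tolerance, one horizon $N$ and one branching factor $S$ make the excess cost optimal to that \emph{relative} tolerance, for all i.i.d.\ zero mean, finite variance disturbances in a given set (Theorem~\ref{thm:main}). The relative error is $O(N^{-2}+S^{-1})$ with tapered weights and $O(N^{-1}+S^{-1})$ with uniform weights. We deduce that the closed loop stays near the optimal stationary mode, which is in general nonlinear (Theorem~\ref{thm:mode}). Convergence to the LQ mode is the case of zero optimal excess cost, and it needs no density or small disturbance condition (Corollary~\ref{cor:terminal}). These results concern a scenario-tree controller rather than the affine policies of~\cite{mc19}. Its tree has $S^{N-1}$ leaves, and our constants are not optimized.

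Several ingredients have precedents. Decreasing stage weights are used in deterministic economic MPC in~\cite{schwenkel22,schwenkel24}, and sampled lookahead trees in~\cite{kearns}. Our sampling estimate adapts the replace-one argument of~\cite{shalev} (see also~\cite{liu}). The slowly varying mixtures of plans are modelled on the IMS localization formula~\cite[Ch.~3]{cycon}, and the tracking construction uses interpolation as in~\cite{nguyen}. Measuring a constrained response against the violations of the unconstrained one is the viewpoint of anti-windup design~\cite{teel}. Optimal stationary programs are classical in stochastic turnpike theory~\cite{evstigneev}.

\section{Mathematical preliminaries}

The Euclidean norm and its induced matrix norm are written $|\cdot|$, the closed unit ball is $\mathbb B$, and $\oplus$ is the Minkowski sum. For positive weights $\mu_k$ and a scalar sequence $a$ we write $|a|_\mu^2\defeq\sum_k\mu_ka_k^2$, omitting $\mu$ if all weights are $1$. For a set $\Gamma$ of pairs, $\Gamma(x)\defeq\{c:(x,c)\in\Gamma\}$. We use the following standard facts.

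\begin{lem}\label{lem:facts}
(i) (Young's inequality.) Let $\kappa,a\ge0$ and let $\mu$ be nonincreasing. If $0\le g_k\le\sum_{i\le k}\kappa_{k-i}a_i$, then $|g|_\mu\le(\sum_j\kappa_j)|a|_\mu$.

(ii) Let $c^*$ minimize $|c|^2+f(c)$ over a convex set, with $f$ convex. Then the value at any $c$ in the set exceeds the minimum by at least $|c-c^*|^2$.

(iii) (Hoffman~\cite{hoffman}.) For a polyhedron $\Gamma$ there is a constant $\Lambda$ such that ${\rm dist}(c',\Gamma(x))\le\Lambda|x-x'|$ whenever $(x',c')\in\Gamma$ and $\Gamma(x)\ne\emptyset$.
\end{lem}

\section{Problem Setting}

Consider the system $x_{k+1}=Ax_k+Bu_k+w_k$ with measured state and stage cost $x^\top Qx+u^\top Ru$. Here $Q\succeq0$, $R\succ0$, $(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.

\begin{assum}\label{ass:w}
The disturbances are i.i.d., take values in a closed set ${\bf W}$, and have zero mean and finite covariance $\Sigma_w$. \hfill$\blacktriangleleft$
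\end{assum}

Let $P$ be the stabilizing solution of the Riccati equation, $K$ the LQ gain, and $H=R+B^\top PB$. In terms of the input $c_k\defeq H^{1/2}(u_k-Kx_k)$, the system is
\begin{equation}\label{eq:dyn}
x_{k+1}=\Phi x_k+Gc_k+w_k ,
\end{equation}
where $\Phi=A+BK$ is Schur stable and $G=BH^{-1/2}$. For causal square integrable inputs, completing the square gives
\begin{multline}\label{eq:cost}
\E\Bigl\{x_T^\top Px_T+\sum_{k<T}(x_k^\top Qx_k+u_k^\top Ru_k)\Bigr\}\\
=x_0^\top Px_0+T\,{\rm tr}(P\Sigma_w)+J_T,
\end{multline}
where $J_T\defeq\E\sum_{k<T}|c_k|^2$. Thus $J_T$ is exactly the excess over the unconstrained optimal cost.

The constraints are $(x_k,c_k)\in\Gamma$, and ${\bf X}\defeq\{x:\Gamma(x)\neq\emptyset\}$. A \emph{trajectory} is a sequence of pairs in $\Gamma$ that satisfies \eqref{eq:dyn} with disturbances in ${\bf W}$.

\begin{assum}\label{ass:gamma}
The set $\Gamma$ is nonempty, closed and convex, and $\Phi x+Gc+w\in{\bf X}$ for all $(x,c)\in\Gamma$ and $w\in{\bf W}$. \hfill$\blacktriangleleft$
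\end{assum}

\begin{assum}\label{ass:track}
There are $L\ge1$ and $\rho\in(0,1)$ such that, for every $x\in{\bf X}$ and every trajectory $(x_k',c_k')$, some trajectory with $x_0=x$ and the same disturbances satisfies
\[
|c_k-c_k'|\le L\rho^k|x-x_0'| ,\qquad k\ge0,
\]
with $c_k$ a Borel function of $x$ and $(x_j',c_j')_{j\le k}$. \hfill$\blacktriangleleft$
\end{assum}

\begin{rem}
Assumption~\ref{ass:track} involves neither the distribution nor any optimizer, and it is verified in Section~\ref{sec:sets}. We do not assume that $c=0$ is admissible on an invariant set.
\end{rem}

We enlarge $L$ and $\rho$ so that $|\Phi^k|,|\Phi^kG|\le L\rho^k$. Two solutions of \eqref{eq:dyn} with the same disturbances then satisfy
\begin{equation}\label{eq:gain}
|x_k-x_k'|\le L\rho^k|x_0-x_0'|+L\sum_{i<k}\rho^{k-1-i}|c_i-c_i'| .
\end{equation}
Throughout, $C$ denotes a positive constant that \emph{depends only on $L$ and $\rho$} and may change from line to line.

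A controller is \emph{admissible} if $(x_k,c_k)\in\Gamma$ almost surely and $c_k$ depends only on $w_0,\ldots,w_{k-1}$ and on random variables independent of $(w_j)_{j\ge0}$. Let $V_T(x)$ be the infimum of $J_T$ over admissible controllers with $x_0=x$.

To define the MPC law, fix $N\ge2$ and choose the weights $\omega_0,\ldots,\omega_{N-1}$ and an associated exponent $q$ as
\begin{align*}
\text{tapered:}&\quad \omega_k=\bigl(1-(k/N)^3\bigr)^3, & q&=2,\\
\text{or uniform:}&\quad \omega_k=1, & q&=1 .
\end{align*}
At each sampling instant a new tree is drawn. Its nodes $\nu$ have depths $0,\ldots,N-1$. Each node of depth less than $N-1$ has $S$ children $\nu i$, and each child carries an independent disturbance sample $w_{\nu i}$. At the current state $x$ we solve
\begin{equation}\label{eq:ocp}
\begin{aligned}
\hat F(x)\defeq\min\ \ &\sum_{k=0}^{N-1}\frac{\omega_k}{S^k}\sum_{{\rm depth}(\nu)=k}|c_\nu|^2\\
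\text{subject to}\ \ &x_{\nu i}=\Phi x_\nu+Gc_\nu+w_{\nu i},\\
&(x_\nu,c_\nu)\in\Gamma,\quad x_{\rm root}=x,
\end{aligned}
\end{equation}
and apply $c_{\rm root}$. The minimizer is the least norm point of a nonempty closed convex set, and it is a Borel function of the data. By Assumption~\ref{ass:gamma} the resulting controller is admissible.

We also allow $S=\infty$, meaning that $\E\sum_k\omega_k|c_k|^2$ is minimized over admissible controllers. With uniform weights this is, by \eqref{eq:cost}, the usual multistage MPC with terminal penalty $x^\top Px$. For finite $S$ it matters that \eqref{eq:ocp} uses the excess cost, since \eqref{eq:cost} need not hold for sample averages.

\section{Main results}

Assumptions~\ref{ass:w}--\ref{ass:track} hold throughout this section. We first estimate the effects of truncating the horizon and of sampling. Each effect is bounded in terms of the excess cost itself, and this is what yields a relative bound.

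\subsection{Comparison of plans}

\begin{lem}\label{lem:repair}
Let $x\in{\bf X}$, and let $(\tilde x_k,\tilde c_k)\in\Gamma$ and $w_k\in{\bf W}$ for $0\le k<\ell$. Put $z_0=x$, $z_k=\Phi\tilde x_{k-1}+G\tilde c_{k-1}+w_{k-1}$ and $r_k=|\tilde x_k-z_k|$. There is a trajectory from $x$ with disturbances $w_k$ such that
\[
|c_k-\tilde c_k|\le L\sum_{j=0}^k\rho^{k-j}r_j ,
\]
where $c_k$ depends only on $x$, $(\tilde x_j,\tilde c_j)_{j\le k}$ and $(w_j)_{j<k}$.
\end{lem}

\begin{proof}
Each $z_i$ lies in ${\bf X}$. By backward induction on $i$ we construct a trajectory that starts from $z_i$ at time $i$ and satisfies the bound with the sum restricted to $j\ge i$. Take the trajectory for $i+1$, which is empty if $i=\ell-1$, and prefix the pair $(\tilde x_i,\tilde c_i)$. This gives a trajectory from $\tilde x_i$. Tracking it from $z_i$ by Assumption~\ref{ass:track} changes the input at time $k$ by at most $L\rho^{k-i}r_i$ and preserves causality.
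\end{proof}

Fix a tree and select a branch uniformly at random. A \emph{plan} is a trajectory whose $k$th pair depends only on the node of depth $k$, and $\|\cdot\|$ is the root mean square over branches. If $S=\infty$, plans are causal square integrable trajectories and $\|\cdot\|$ is the $L^2$ norm. For plans with inputs $\alpha$ and $\beta$, starting from $x$ and $x'$ respectively, we write
\begin{gather*}
a_k=\|\alpha_k\|,\qquad b_k=\|\beta_k\|,\\
D_k=\|\alpha_k-\beta_k\|,\qquad D_{-1}=|x-x'| .
\end{gather*}

\begin{lem}\label{lem:mix}
Let $\alpha,\beta$ have length $\ell$, and let $\theta_0,\ldots,\theta_{\ell-1}\in[0,1]$ and $\theta_{-1}=0$. Define
\[
\tau_{ik}=\!\sum_{j=i+1}^k\!|\theta_j-\theta_{j-1}|,\quad
e_k=L^2\!\sum_{i=-1}^{k-1}\!\rho^{k-1-i}\tau_{ik}D_i .
\]
There is a plan from $x$ whose inputs satisfy
\begin{multline}\label{eq:mix}
\|c_k\|^2\le(1-\theta_k)a_k^2+\theta_kb_k^2-\theta_k(1-\theta_k)D_k^2\\
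+e_k(2a_k+2b_k+e_k).
\end{multline}
If $\theta_{\ell-1}=1$, it suffices that $\alpha$ has length $\ell-1$, and we then set $a_{\ell-1}=D_{\ell-1}=0$.
\end{lem}

\begin{proof}
Apply Lemma~\ref{lem:repair} on each branch to
\[
(\tilde x_k,\tilde c_k)=(1-\theta_k)(x^\alpha_k,\alpha_k)+\theta_k(x_k^\beta,\beta_k)\in\Gamma .
\]
Here $r_j=|\theta_j-\theta_{j-1}|\,|x_j^\alpha-x_j^\beta|$. Inserting \eqref{eq:gain} and exchanging the two sums gives $\|c_k-\tilde c_k\|\le e_k$. The first three terms on the right of \eqref{eq:mix} sum to $\|\tilde c_k\|^2$, and $\|\tilde c_k\|\le a_k+b_k$. If $\theta_{\ell-1}=1$, the input $\alpha_{\ell-1}$ is never used.
\end{proof}

Let $\hat F^-(x)$ be the optimal value of \eqref{eq:ocp} with the last level of the tree removed and with the shifted weights $\omega_1,\ldots,\omega_{N-1}$. The next lemma shows that optimal plans remain good when their stages are weighted differently.

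\begin{lem}\label{lem:local}
There is an $\eta\in(0,1]$, depending only on $L,\rho$ and satisfying $e^\eta\le\rho^{-1/2}$, with the following property. Let $N\ge C$, let $\alpha$ be optimal for $\hat F(x)$ or for $\hat F^-(x)$, and denote the weights of that problem by $v_k$. For every plan $\beta$ of the same length from any $x'\in{\bf X}$,
\begin{align}
\sum_kv_ke^{-\eta k}a_k^2&\le C\Bigl(\sum_ke^{-\eta k}b_k^2+|x-x'|^2\Bigr),\label{eq:loc1}\\
\sum_ka_k^2&\le C\Bigl(\sum_kb_k^2+|x-x'|^2\Bigr).\label{eq:loc2}
\end{align}
\end{lem}

\begin{proof}
Consider $\theta_k\in(0,1]$ such that $|\log(\theta_k/\theta_{k-1})|\le\eta$ for $k\ge1$ and such that $\mu_k=v_k\theta_k$ is nonincreasing. Then
\begin{align*}
\tau_{ik}&\le\eta(k-i)e^{\eta(k-i)}\theta_k\qquad(i\ge0),\\
\tau_{-1,k}&\le(1+k)e^{\eta k}\theta_k .
\end{align*}
Put $g_k=e_k/\theta_k$. Since $e^\eta\le\rho^{-1/2}$, Lemma~\ref{lem:facts}(i) gives
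\[
|g|_\mu\le C_1\eta\,(|a|_\mu+|b|_\mu)+C_1\sqrt{\mu_0}\,|x-x'| ,
\]
where $C_1$ depends on $L,\rho$ but not on $\eta$.

The plan of Lemma~\ref{lem:mix} costs at least as much as $\alpha$. Multiplying \eqref{eq:mix} by $v_k$, summing, and using $e_k\le g_k$, we get
\[
|a|_\mu^2\le(|b|_\mu+|g|_\mu)^2+2|g|_\mu|a|_\mu .
\]
Hence $|a|_\mu\le|b|_\mu+3|g|_\mu$. Choosing $\eta\le1/(6C_1)$ yields
\begin{equation}\label{eq:locgen}
|a|_\mu\le3|b|_\mu+6C_1\sqrt{\mu_0}\,|x-x'| .
\end{equation}
The choice $\theta_k=e^{-\eta k}$ proves \eqref{eq:loc1}. For uniform weights, $\theta_k=1$ proves \eqref{eq:loc2}.

For tapered weights, let $j=\lceil3/\eta\rceil<N$ and take $\mu_k=\min\{v_k,\omega_{N-j}\}$. The sequence $\omega_l/(N-l)^3$ is increasing, so
\[
\omega_{l-1}/\omega_l\le(1+1/j)^3\le e^\eta\qquad(1\le l\le N-j).
\]
Thus $\theta_k=\mu_k/v_k$ has the required properties. The same monotonicity gives $\omega_{N-j}/j^3\le\mu_k\le\omega_{N-j}$, and \eqref{eq:loc2} follows from \eqref{eq:locgen}.
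\end{proof}

The key step is to show that $\hat F-\hat F^-$ depends only weakly on the state. Define $h>0$ by $h^2=N^{-q-1}$.

\begin{lem}\label{lem:cross}
Let $\alpha$ be optimal for $\hat F^-(x)$, let $\beta$ be optimal for $\hat F(x')$, and put $M^2=|a|^2+|b|^2+|x-x'|^2$. Then
\begin{equation}\label{eq:cross}
\hat F(x)-\hat F^-(x)\le\hat F(x')-\hat F^-(x')+Ch^2M^2 .
\end{equation}
\end{lem}

\begin{proof}
We first construct a nondecreasing sequence $\theta_k$ with $\theta_{-1}=0$ and $\theta_{N-1}=1$, and numbers $\sigma_k\ge0$ with $\sigma_{-1}=0$, such that for $0\le k<N$
\begin{equation}\label{eq:profile}
\begin{gathered}
\omega_k(\theta_k-\theta_{k-1})\le Ch(\sigma_{k-1}+h),\\
\sigma_k\le\sigma_{k-1}+Ch,\qquad \sigma_k^2\le2\omega_k\theta_k(1-\theta_k).
\end{gathered}
\end{equation}

For uniform weights, take $\theta_k=\sin^2(\psi k)$ and $\sigma_k=\sin(\psi k)\cos(\psi k)$ with $\psi=\pi/(2N-2)$. Taylor's formula gives $\theta_k-\theta_{k-1}\le2\psi\sigma_{k-1}+\psi^2$, and the other two inequalities are immediate.

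For tapered weights, put $m_k=N^3-k^3$, $n_k=m_k-m_{k+1}=3k^2+3k+1$, $s_k=n_k/m_k$ and $\omega_N=0$. Take
\[
\theta_k=1-\frac{\omega_{k+1}}{\omega_k}=1-(1-s_k)^3,\quad
\sigma_k=\frac{(k+1)m_{k+1}}{N^{9/2}} .
\]
Then $\omega_0\theta_0\le3h^2$. For $k\ge1$,
\[
0\le s_k-s_{k-1}=\frac{6k}{m_k}+\frac{n_{k-1}^2}{m_km_{k-1}}\le\frac{9kN^3}{m_k^2}.
\]
Since $\omega_k=m_k^3/N^9$, it follows that
\[
\omega_k(\theta_k-\theta_{k-1})\le27km_k/N^6=27h\sigma_{k-1}.
\]
Also $\sigma_k-\sigma_{k-1}\le m_{k+1}N^{-9/2}\le h$. For $k\le N-2$ we have $n_k\ge(k+1)^2$ and $m_{k+1}\ge m_k/2$, so
\[
\omega_k\theta_k(1-\theta_k)\ge\omega_{k+1}s_k\ge\sigma_k^2/2 .
\]
As $\sigma_{N-1}=0$, this proves \eqref{eq:profile}.

In both cases $\omega$ is nonincreasing, so \eqref{eq:profile} implies
\[
\tau_{ik}\le1,\qquad\omega_k\tau_{ik}\le Ch(k-i)^2(\sigma_i+h).
\]
With termwise products of sequences, Lemma~\ref{lem:facts}(i) gives $|e|\le CM$ and $|\omega e|\le Ch(|\sigma D|+hM)$. The last two terms of \eqref{eq:mix}, multiplied by $\omega_k$ and summed, are therefore at most
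\[
-\tfrac12|\sigma D|^2+Ch(|\sigma D|+hM)M\le Ch^2M^2 .
\]
Consequently
\begin{equation}\label{eq:half}
\hat F(x)\le\sum_k\omega_k\bigl((1-\theta_k)a_k^2+\theta_kb_k^2\bigr)+Ch^2M^2 .
\end{equation}

For tapered weights, the sum in \eqref{eq:half} equals
\[
\hat F^-(x)+\hat F(x')-\sum_k\omega_{k+1}b_k^2 .
\]
The last sum is at least $\hat F^-(x')$, which proves \eqref{eq:cross}. For uniform weights, repeat the estimate on the first $N-1$ stages with $\alpha$ and $\beta$ exchanged:
\[
\hat F^-(x')\le\sum_{k\le N-2}\bigl((1-\theta_k)b_k^2+\theta_ka_k^2\bigr)+Ch^2M^2 .
\]
Adding this to \eqref{eq:half} gives \eqref{eq:cross}.
\end{proof}

\subsection{Relative optimality}

Let $F$ and $F^-$ be the expectations of $\hat F$ and $\hat F^-$ over the tree. Lemma~\ref{lem:repair}, applied to a constant pair in $\Gamma$, shows that both grow at most quadratically in $x$. The expectations below are therefore finite.

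\begin{lem}\label{lem:sample}
Let $x\in{\bf X}$ and let $w$ be a disturbance independent of the tree. For every $c\in\Gamma(x)$,
\begin{equation}\label{eq:bell1}
F(x)\le|c|^2+\E F^-(\Phi x+Gc+w).
\end{equation}
If $S\ge C$ and $\alpha$ is optimal for $\hat F(x)$, then
\begin{multline}\label{eq:bell2}
\E\bigl\{|\alpha_0|^2+F^-(\Phi x+G\alpha_0+w)\bigr\}\\
\le F(x)+\frac CS\,\E\sum_k\omega_ke^{-\eta k}a_k^2 .
\end{multline}
\end{lem}

\begin{proof}
For $S=\infty$ these are the dynamic programming relations. For finite $S$, let $f_i(c)$ be the optimal cost on the $i$th subtree of the root, given the root input $c$. The $f_i$ are i.i.d.\ convex functions with $\E f_i(c)=\E F^-(\Phi x+Gc+w)$, and
\[
\hat F(x)=\min_{c\in\Gamma(x)}\Bigl\{|c|^2+\frac1S\sum_{i=1}^Sf_i(c)\Bigr\}.
\]
This gives \eqref{eq:bell1}.

Let $\alpha_0'$ be the minimizer after $f_1$ is replaced by an independent copy $f_0$, and put $\delta=|\alpha_0'-\alpha_0|$. The left side of \eqref{eq:bell2} equals $F(x)+\gamma$, where $\gamma=\E\{f_0(\alpha_0)-f_1(\alpha_0)\}$. Exchanging $f_0$ and $f_1$ shows that
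\[
\gamma=\E\{f_1(\alpha_0')-f_1(\alpha_0)\}=\E\{f_0(\alpha_0)-f_0(\alpha_0')\}.
\]
Apply Lemma~\ref{lem:facts}(ii) to both minimizations, add the results and take expectations. This yields $\E\delta^2\le\gamma/S$.

The restriction $\alpha^1$ of $\alpha$ to the first subtree attains $f_1(\alpha_0)$. Tracking it from the state produced by $\alpha_0'$ changes its $k$th input by at most $L^2\rho^k\delta$. By the Cauchy--Schwarz inequality,
\begin{gather*}
f_1(\alpha_0')-f_1(\alpha_0)\le C\delta(g+\delta),\\
g^2\defeq\sum_k\omega_{k+1}\rho^k\|\alpha^1_k\|^2 .
\end{gather*}
Hence $\gamma\le C(\gamma\,\E g^2/S)^{1/2}+C\gamma/S$, and for sufficiently large $S$ we obtain $\gamma\le C\,\E g^2/S$. By symmetry $\E\|\alpha_k^1\|^2=\E a_{k+1}^2$. Since $\rho\le e^{-\eta}$, this proves \eqref{eq:bell2}.
\end{proof}

\begin{thm}\label{thm:main}
Under Assumptions~\ref{ass:w}--\ref{ass:track} there is a constant $C$, depending only on $L$ and $\rho$, with the following property. If $N\ge C$ and $C\le S\le\infty$, then for all $x_0\in{\bf X}$ and $T\ge1$ the MPC law satisfies
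\begin{equation}\label{eq:main}
J_T\le(1+C\varepsilon)\,V_{T+N}(x_0),\qquad\varepsilon\defeq\frac1{N^{q}}+\frac1S ,
\end{equation}
where $q=2$ for tapered and $q=1$ for uniform weights.
\end{thm}

\begin{proof}
Let $(x_t,c_t)$ be the MPC closed loop. Let $(x_t^*,c_t^*)$ be generated from $x_0$, with the same disturbances, by any admissible controller with $V\defeq\sum_{t<T+N}\E|c_t^*|^2<\infty$. We take any randomization used by this competitor to be independent of the trees.

Fix $t\le T$, and condition on the past and on that randomization. Each branch of the tree drawn at time $t$ has the law of the next $N-1$ disturbances. Running the competitor along the branches therefore gives, almost surely, a plan $\beta^*$ from $x_t^*$, and $\E\|\beta_k^*\|^2=\E|c_{t+k}^*|^2$.

For $t<T$, apply \eqref{eq:bell2} at $x_t$, then \eqref{eq:cross} with $(x,x')=(x_t,x_t^*)$, and then \eqref{eq:bell1} at $(x_t^*,c_t^*)$. The error terms involve three optimal plans, and we compare each with $\beta^*$ by Lemma~\ref{lem:local}. We use \eqref{eq:loc1} for the plan in \eqref{eq:bell2}, and \eqref{eq:loc2} for the two plans in $M^2$. With $\Psi_t\defeq\E\{F^-(x_t)-F^-(x_t^*)\}$, the result is
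\begin{equation}\label{eq:step}
\E|c_t|^2+\Psi_{t+1}\le\E|c_t^*|^2+\Psi_t+R_t ,
\end{equation}
where
\begin{multline*}
R_t=C\sum_{k<N}\Bigl(h^2+\frac{e^{-\eta k}}S\Bigr)\E|c_{t+k}^*|^2\\
+C\Bigl(h^2+\frac1S\Bigr)\E|x_t-x_t^*|^2 .
\end{multline*}
By \eqref{eq:gain}, $\sum_{t<T}\E|x_t-x_t^*|^2\le C(J_T+V)$. Since $Nh^2=N^{-q}$, it follows that $\sum_{t<T}R_t\le C\varepsilon(J_T+V)$. Moreover $\Psi_0=0$, and the plan $\beta^*$ at time $T$ shows that
\[
-\Psi_T\le\E F^-(x_T^*)\le\sum_{t=T}^{T+N-1}\E|c_t^*|^2 .
\]
Summing \eqref{eq:step} now gives $J_T\le V+C\varepsilon(J_T+V)$. If $C\varepsilon\le1/2$, then $J_T\le(1+4C\varepsilon)V$. Taking the infimum over competitors proves \eqref{eq:main}.
\end{proof}

\subsection{Convergence to modes of operation}

Extend the i.i.d.\ disturbance sequence to negative times. The stationary state under the LQ law, and its constraint violation, are
\[
\xi_k\defeq\sum_{j\ge0}\Phi^jw_{k-1-j},\qquad d_k\defeq{\rm dist}\bigl((\xi_k,0),\Gamma\bigr).
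\]

\begin{defn}
A \emph{mode} is a square integrable process $(x_k^\circ,c_k^\circ)_{k\in\mathbb Z}$ that is almost surely a trajectory, and whose $k$th pair is a fixed Borel function of $(w_{k-1},w_{k-2},\ldots)$.
\end{defn}

\begin{thm}\label{thm:mode}
Let Assumptions~\ref{ass:w}--\ref{ass:track} hold.

(i) There is an almost surely unique mode that minimizes $\E|c_0^\circ|^2$. The minimum $p$ equals $\lim_TV_T(x)/T$ for every $x\in{\bf X}$, and
\begin{equation}\label{eq:price}
C^{-1}\E d_0^2\le p\le C\,\E d_0^2 .
\end{equation}

(ii) For $N,S,\varepsilon$ as in Theorem~\ref{thm:main} and every $x_0\in{\bf X}$, the MPC law satisfies $\limsup_TJ_T/T\le(1+C\varepsilon)p$ and
\[
\limsup_{T\to\infty}\frac1T\sum_{t<T}\E\bigl\{|x_t-x_t^\circ|^2+|c_t-c_t^\circ|^2\bigr\}\le C\varepsilon p .
\]
If $\Gamma$ is bounded, then also $\limsup_T\frac1T\sum_{t<T}|c_t|^2\le(1+C\varepsilon)p$ almost surely.
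\end{thm}

\begin{proof}
Apply Lemma~\ref{lem:repair} to the nearest points $(\tilde x_k,\tilde c_k)\in\Gamma$ to $(\xi_k,0)$, treating the disturbances at negative times as randomization. Here $|\tilde c_k|\le d_k$, and $r_k\le d_k+2Ld_{k-1}$ for $k\ge1$. Hence
\begin{equation}\label{eq:upper}
V_T(x)\le C\bigl(T\,\E d_0^2+\E|\tilde x_0-x|^2\bigr).
\end{equation}

Now take, for each $T$, an admissible controller from $x$ such that $J_T=O(T)$. Replace each pair $(x_t,c_t)$ by its conditional expectation given the disturbances, and shift it back by $t$ steps, so that it is a function of $(w_{-1},w_{-2},\ldots)$. Let $(\bar x^T,\bar c^T)$ be the average of these pairs over $t<T$.

This average lies in $\Gamma$ almost surely and is bounded in $L^2$. With its forward shift as successor state, it satisfies \eqref{eq:dyn} up to an error of $L^2$ norm at most $(|x|+(\E|x_T|^2)^{1/2})/T=O(T^{-1/2})$. Closed convex subsets of $L^2$ are weakly closed, so every weak cluster point defines a mode. In particular, modes exist.

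Every mode satisfies
\begin{equation}\label{eq:modestate}
x_0^\circ=\xi_0+\sum_{j\ge0}\Phi^jGc^\circ_{-1-j} .
\end{equation}
The inputs $c_0^\circ$ of modes therefore form a closed convex subset of $L^2$. Its least norm element defines the optimal mode, and every element $\bar c$ satisfies $\E\{\bar c^\top c_0^\circ\}\ge p$. Applying this to the cluster points gives
\[
\liminf_{T\to\infty}\frac1T\sum_{t<T}\E\{c_t^\top c_t^\circ\}=\liminf_{T\to\infty}\E\{(\bar c^T)^\top c_0^\circ\}\ge p .
\]
Expanding the square, we obtain
\begin{equation}\label{eq:pyth}
\frac1T\sum_{t<T}\E|c_t-c_t^\circ|^2\le\frac{J_T}T-p+o(1).
\end{equation}
Thus $\liminf_TV_T(x)/T\ge p$. Conversely, tracking the optimal mode from $x$ gives
\begin{equation}\label{eq:trackmode}
V_T(x)^{1/2}\le(Tp)^{1/2}+C\bigl(\E|x-x_0^\circ|^2\bigr)^{1/2},
\end{equation}
so $V_T(x)/T\to p$. The upper bound in \eqref{eq:price} follows from \eqref{eq:upper}. The lower bound follows from \eqref{eq:modestate} and $d_0\le|x_0^\circ-\xi_0|+|c_0^\circ|$.

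The first two claims of (ii) follow from Theorem~\ref{thm:main}, \eqref{eq:pyth} and \eqref{eq:gain}. If $\Gamma$ is bounded, divide time into blocks of length $T$. The block costs are bounded, and each has conditional mean at most $(1+C\varepsilon)\sup_xV_{T+N}(x)$ given the past. Apply the strong law for bounded martingale differences, and then let $T\to\infty$ using \eqref{eq:trackmode}.
\end{proof}

\begin{cor}\label{cor:terminal}
Under the conditions of Theorem~\ref{thm:main} there is a $\lambda\in(0,1)$, depending only on $L,\rho$, such that the following are equivalent.
\begin{itemize}
\item[(i)] Some admissible controller has $J_T/T\to0$ from some initial state.
\item[(ii)] $(\xi_0,0)\in\Gamma$ almost surely.
\item[(iii)] From every $x_0\in{\bf X}$, the MPC closed loop satisfies
\[
\E\bigl\{|x_t-\xi_t|^2+|c_t|^2\bigr\}\le C\lambda^t\,\E|x_0-\xi_0|^2 .
\]
\end{itemize}
In this case, almost surely, $x_t-\xi_t\to0$, $u_t-Kx_t\to0$ and
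\[
\frac1T\sum_{t<T}(x_t^\top Qx_t+u_t^\top Ru_t)\to{\rm tr}(P\Sigma_w).
\]
\end{cor}

\begin{proof}
Theorem~\ref{thm:mode}(i) shows that (i) implies (ii), and (iii) clearly implies (i). Suppose (ii) holds. Then $(\xi_k,0)_{k\ge t}$ is almost surely a trajectory, and tracking it gives $V_T(x_t)\le C|x_t-\xi_t|^2$ for all $T$. Put
\[
Y_t=\sum_{k\ge t}\E\bigl\{|x_k-\xi_k|^2+|c_k|^2\bigr\}.
\]
Theorem~\ref{thm:main}, applied from time $t$, and \eqref{eq:gain} give
\[
Y_t\le C\,\E|x_t-\xi_t|^2\le C(Y_t-Y_{t+1}).
\]
Hence $Y_{t+1}\le(1-1/C)Y_t$, which proves (iii). Since $Y_0<\infty$, we have $x_t-\xi_t\to0$ and $c_t\to0$ almost surely. The last claim follows from the ergodic theorem for $\xi_t$ and the Cauchy--Schwarz inequality.
\end{proof}

\section{Implications for stochastic MPC formulations}

\subsection{Constraint sets with the tracking property}\label{sec:sets}

We describe three classes of constraints in the variables $(x,u)$, which are related to $(x,c)$ by an invertible linear map.

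(a) \emph{Stable plants with input constraints.} Here $A$ is Schur stable, ${\bf W}=\mathbb R^{n_x}$, and $\Gamma$ is given by $u\in{\bf U}$ for a nonempty closed convex set ${\bf U}$.

(b) \emph{Convex constraints with a disturbance margin.} Let ${\bf Z}$ be compact and convex, and require $(x_k,u_k)\in{\bf Z}$ for all disturbances in a design set $\hat{\bf W}\supseteq{\bf W}\oplus r\mathbb B$, where $r>0$. Suppose that the maximal robust control invariant set ${\bf Y}$ is nonempty. It is then compact and convex. Define
\begin{align*}
\hat\Gamma&=\{(x,u)\in{\bf Z}:\{Ax+Bu\}\oplus\hat{\bf W}\subseteq{\bf Y}\},\\
\Gamma&=\{(x,u)\in\hat\Gamma:\{x\}\oplus r\mathbb B\subseteq{\bf Y}\}.
\end{align*}

(c) \emph{Polytopic constraints with a backup policy.} Here $\Gamma$ is a bounded polyhedron satisfying Assumption~\ref{ass:gamma}. For some $m\ge1$ and $r>0$, a causal Borel policy respects $\Gamma$ and achieves $\{x_m\}\oplus r\mathbb B\subseteq{\bf X}$ from every $x_0\in{\bf X}$, for all disturbances in ${\bf W}$.

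\begin{prop}\label{prop:sets}
Assumptions~\ref{ass:gamma} and~\ref{ass:track} hold in each of the cases (a), (b) and (c).
\end{prop}

\begin{proof}
Assumption~\ref{ass:gamma} is immediate. In case (a), use the reference inputs $u_k'$ unchanged. Then $c_k-c_k'=-H^{1/2}KA^k(x-x_0')$, which decays exponentially.

For the other cases, let ${\bf Y}$ be a convex set of diameter $\Delta$, and suppose $x'\in{\bf Y}$ and $\{y\}\oplus r\mathbb B\subseteq{\bf Y}$. Extending the segment from $x'$ to $y$ by the length $r$ gives a point $y'\in{\bf Y}$ with
\begin{equation}\label{eq:split}
y=(1-\vartheta)x'+\vartheta y',\quad
\vartheta=\frac{|y-x'|}{r+|y-x'|}\le\bar\vartheta ,
\end{equation}
where $\bar\vartheta=\Delta/(r+\Delta)<1$. If $y=x'$ we take $y'=y$.

In case (b) we maintain a representation $x_k=(1-\vartheta_k)x_k'+\vartheta_ky_k$ with $y_k\in{\bf Y}$. By \eqref{eq:split} we can start with $\vartheta_0\le|x-x_0'|/r$. Apply $u_k=(1-\vartheta_k)u_k'+\vartheta_ku_k^y$, where $u_k^y$ is the least norm element of $\hat\Gamma(y_k)$. The successor $y^+$ of $y_k$ satisfies $\{y^+\}\oplus r\mathbb B\subseteq{\bf Y}$, as does $x_{k+1}$, so every pair $(x_k,u_k)$ lies in $\Gamma$. Applying \eqref{eq:split} to $y^+$ and $x_{k+1}'$ gives $\vartheta_{k+1}\le\bar\vartheta\vartheta_k$. The claim follows because the pairs differ from the reference by at most $\vartheta_k\,{\rm diam}\,\hat\Gamma$.

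In case (c) take ${\bf Y}={\bf X}$ and $\delta=|x-x_0'|$. We may assume $\delta>0$. Let $x^a$ be the trajectory from $x$ that always uses the admissible input nearest to $c_k'$. By Lemma~\ref{lem:facts}(iii), its states and inputs stay within $\Lambda_1\delta$ of the reference for $k\le m$, for a fixed $\Lambda_1>0$. Let $y$ follow the backup policy from $x$. For $m$ steps, mix the inputs of $x^a$ and $y$ with weights $1-\vartheta$ and $\vartheta=\Lambda_1\delta/(r+\Lambda_1\delta)$. Then
\[
x_m=(1-\vartheta)x_m'+\vartheta\Bigl(y_m+\frac r{\Lambda_1\delta}(x_m^a-x_m')\Bigr),
\]
and the point in parentheses lies in ${\bf X}$. Next run the backup policy from that point for $m$ steps, mixing its inputs with the reference inputs using the same weights. At the end of this block, \eqref{eq:split} multiplies $\vartheta$ by at most $\bar\vartheta$, and the block can be repeated. The input error is at most $(\Lambda_1+\Lambda_1r^{-1}{\rm diam}\,\Gamma)\delta$ in the first block, and at most the current $\vartheta$ times ${\rm diam}\,\Gamma$ afterwards. All of these constructions are causal and Borel.
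\end{proof}

In case (a), Theorem~\ref{thm:main} compares MPC with every causal controller that satisfies the input constraints. Suppose that $0\in{\rm int}\,{\bf U}$ and that the noise is Gaussian with covariance $\sigma^2I$. Then \eqref{eq:price} gives $p\le e^{-\kappa/\sigma^2}$ for some $\kappa>0$ and all small $\sigma$. Nevertheless, the same $N$ and $S$ guarantee the same relative accuracy for every $\sigma$. In case (b), the comparison includes every controller that satisfies the constraints robustly for $\hat{\bf W}$ from $x_0\in{\bf X}$.

Case (c) covers the feasible sets of affine disturbance feedback MPC~\cite{goulart} with polytopic constraint, disturbance and terminal sets. Let $\Gamma$ consist of the states and first inputs of feasible policies. This is a polytope, because it is a bounded projection of the polyhedron described in~\cite{goulart}. Suppose that the terminal set is admissible and robustly invariant under a stabilizing gain $K_f$, and that its interior contains the closure of the minimal invariant set. The backup policy follows the least norm feasible policy and then applies $K_f$. Each of its tails is again a feasible policy, so it respects $\Gamma$, and it approaches the minimal invariant set uniformly. The gain $K_f$ need not be the LQ gain, as it must be in the corresponding result of~\cite{mc19}.

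\subsection{Sharpness of the bounds}

\begin{prop}\label{prop:sharp}
Each of the following occurs for a problem that satisfies Assumptions~\ref{ass:w}--\ref{ass:track} and has $0\in{\rm int}\,\Gamma$. Here $\bar J\defeq\lim_TJ_T/T$, from an initial state that may depend on $N\ge2$.
\begin{itemize}
\item[(i)] $p=1$ and $\bar J=1+N^{-2}$, for all $N$ and $S$ and all positive nonincreasing weights.
\item[(ii)] $p=1$ and $\bar J\ge1+1/(4S)$, for all $N$ and $S$, with tapered or uniform weights.
\item[(iii)] $p=0$, but $\bar J=2$ for every $N$ if the samples in \eqref{eq:ocp} are replaced by their mean value $0$.
\item[(iv)] $p\ge1$ and $\bar J\ge(1+1/(21N))p$ with uniform weights. This problem depends on $N$, but $L$ and $\rho$ do not.
\end{itemize}
\end{prop}

\begin{proof}
Take the state $(y,s)$ and the input $c=(v,z)$, with $y_{k+1}=v_k$ and with $s_{k+1}=\pm\bar s$ equally likely. Let $Q=0$ and $R=I$, so that $K=0$ and $c=u$. The constraints are $|v|\le1$ and $z\ge\phi(y,s,v)$ componentwise, where $\phi$ is convex and Lipschitz with $\phi(0)<0$. To track a trajectory, copy $v$ and increase $z_0$ by a multiple of $|x-x_0'|$. The states agree after one step, so Assumption~\ref{ass:track} holds. We start with $|s_0|=\bar s$. Optimal plans have $z=\max\{\phi,0\}$.

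(i) Let $\bar s=2$ and $\phi=|s|-1+|v+y|$. With $t_k=y_{k+1}+y_k$, the stage cost is $y_{k+1}^2+(1+|t_k|)^2$, so $p=1$. Let $|y_0|=a=1/N$. On every branch $|y_{k+1}|\ge a-\sum_{j\le k}|t_j|$, so the weighted cost is at least
\[
(1+a^2)\sum_k\omega_k+2\sum_j|t_j|\Bigl(\omega_j-a\sum_{k\ge j}\omega_k\Bigr).
\]
The last bracket is nonnegative, so $t_k\equiv0$ is optimal. The closed loop alternates between $y=a$ and $y=-a$ at the cost $1+a^2$.

(ii) Let $\bar s=2$ and $\phi=|y+s|-1$. For $|y|\le1$ the stage cost is $v^2+(1+y\,{\rm sgn}\,s)^2$, so $p=1$. MPC chooses $v=-\omega_1\zeta/(1+\omega_1)$, where $\zeta$ is the mean of $S$ independent signs. Since $\omega_1\ge2/3$, we get $\bar J=1+2\,\E v^2\ge1+1/(4S)$.

(iii) Let $\bar s=3$ and $\phi=2|s|+2|v-2y|-7$. In the LQ mode $y=v=0$ and $\phi=-1$, so $p=0$. If $s=0$ is predicted, all stages after the first can be completed at zero cost. At $y=1$ the controller therefore minimizes $v^2+(3-2v)^2$ over $|v|\le1$. It chooses $v=1$, pays $2$, and remains at $y=1$.

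(iv) Let $\bar s=3$, $\gamma=1+1/N$, $a=1/(9N)$, and
\[
\phi=\bigl(1+|v+\gamma y|,\ |y+b|,\ |v-b|\bigr)+(|s|-3)(1,1,1),
\]
with $b$ chosen below. From $y_0=a$, consider the plan $y_k=a(-\gamma)^{k-1}$, $1\le k\le N$. By convexity it is optimal if there are multipliers $\lambda_0=1+(1+\gamma)a$ and $\lambda_1,\ldots,\lambda_{N-1}\in[-1,1]$ such that
\begin{gather*}
\lambda_{k-1}+\gamma\lambda_k+3y_k=0\quad(1\le k<N),\\
b=\lambda_{N-1}+2y_N .
\end{gather*}
The recursion gives $|\lambda_k|=(|\lambda_{k-1}|+3a\gamma^{k-1})/\gamma$. This is at most $1$ for $k\ge1$, because $(4+\gamma)a\le1/N$ and $3a\gamma^N\le1/N$. The last equation defines $b$, with $|b|\le2$. The closed loop stays at $y=a$ and pays at least $1+2b^2+4a$ per step. Since $1\le p\le1+2b^2\le9$, the claim follows.
\end{proof}

Thus the exponents in Theorem~\ref{thm:main} cannot be improved, and the taper is responsible for the exponent $2$. Part (iii) shows that Corollary~\ref{cor:terminal} fails for certainty equivalent MPC.

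\begin{rem}
Assumption~\ref{ass:track} cannot be omitted. Take $y_{k+1}=v_k$ and $s_{k+1}=0$, with the constraints $v\ge y$ and $v+z\ge s$. From $(y_0,s_0)=(0,1)$ we have $V_T\le1$ for all $T$. However, MPC chooses $v_0=1/(1+\sum_k\omega_k)$ and then pays $v_0^2$ at every later step.
\end{rem}

\section{Conclusions}

For linear systems with i.i.d.\ zero mean, finite variance disturbances and convex, recursively feasible constraints that allow exponential tracking, scenario-tree MPC attains the least excess cost to any prescribed relative accuracy. The horizon and branching factor that suffice depend only on that accuracy and on the constants $L$ and $\rho$. A single inequality gives exact convergence to the LQ mode when that mode is admissible, and approximation of the optimal mode when it is not. With tapered weights, a relative error $\epsilon$ is achieved by a tree with $\exp(O(\epsilon^{-1/2}\log\epsilon^{-1}))$ nodes. We do not know whether the same guarantee can be obtained from a program whose size is polynomial in $1/\epsilon$.

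\end{document}
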